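\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\allowdisplaybreaks

\title{Learning Probability Distributions by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are trained with a loss that is quadratic in the trained function and is an expectation over the data. We ask whether such a loss can also learn a potential function or a one-step generator. For potentials, we prove that score matching is the only possibility: for every batch size, and with no locality assumption, the loss must be a weighted Fisher divergence. For generators, we construct one least-squares loss whose unique minimizer samples exactly from the target, for every target on $\R^d$ with finite second moment. Gradient flow on this loss converges from any initialization. Started at zero, its squared Wasserstein error at time $t$ is $O(d^3/\log t)$ for all targets on the unit cube. We prove that no least-squares loss improves the order $1/\log t$, under any linear parametrization of the generator and with any fixed batch size.
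\end{abstract}

\tableofcontents

\section{Introduction}

Much recent progress in generative modeling comes from reducing the estimation of a distribution to least squares. Diffusion models \cite{song2020} and stochastic interpolants \cite{albergo} do this for a velocity field, which is then integrated to produce samples. In the framework of Yang \cite{yang}, which sorts models by distribution representation and loss type, they occupy one entry of the regression column. The other two entries, the potential and the free generator, are marked ``unknown'' in \cite[Table 1]{yang} and are judged unlikely for lack of a regression target.

We take a regression loss to be any loss that is quadratic in the trained function and is an expectation over the data. Three questions arise.

\textbf{1. Potentials.} Score matching \cite{hyvarinen} is a loss of this kind for the potential. It is insensitive to the weights of separated modes \cite{wenliang}, and it needs a continuous state space. Is there another quadratic loss, perhaps one that is nonlocal or compares several samples?

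\textbf{2. Generators.} Regressing a generator on an independent data point returns the mean, and weighted least squares returns a weighted mean. Yet a generator for a two-point distribution must never output anything between the two points. Can a weighted mean be an exact sample?

\textbf{3. Training.} If it can, how quickly does training remove the mass between the modes?

\medskip
We answer all three.
\begin{enumerate}
\item Every regression loss that learns the potential is score matching on the batch, with a matrix weight (Theorem \ref{thm.potential}). On a finite state space there is no nontrivial one.
\item There are positive semidefinite kernels $k_{\x}$, independent of the target $P_*$, such that
\begin{equation}\label{eq.main}
L(G)=\frac12\iiint k_{\x}(\z,\z')\,\big(G(\z)-\x\big)\cdot\big(G(\z')-\x\big)\,d\prob(\z)\,d\prob(\z')\,dP_*(\x)
\end{equation}
has a unique minimizer, which transports the base distribution $\prob$ to $P_*$ (Theorem \ref{thm.generator}). The integrand uses one data point and two independent latent points.
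\item For this loss, the squared Wasserstein error of gradient flow is $O(d^3/\log t)$ on $[0,1]^d$. The order $1/\log t$ is optimal among least-squares losses (Theorems \ref{thm.upper} and \ref{thm.lower}).
\end{enumerate}

Section \ref{sec.framework} fixes the definitions. Sections \ref{sec.potential}--\ref{sec.training} treat the three questions in turn, Section \ref{sec.discussion} discusses what remains open, and Section \ref{sec.proofs} gives the proofs. The closest earlier work is the following.

\textbf{Losses for potentials}: Local proper scoring rules, which are assumed to depend on finitely many derivatives of the density at the sample, were characterized in \cite{parry,ehm}; see \cite[Proposition 3.1]{yang} for order zero. Here locality is a conclusion. Matrix-weighted score matching and kernel Stein discrepancies are known to be quadratic \cite{barp}, which yields conjugate generalized posteriors \cite{matsubara}. We prove a converse. The absence of a known discrete counterpart is the starting point of \cite{discrete}.

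\textbf{Losses for generators}: Losses that depend only on the generated distribution are almost never convex in $G$ \cite[Section 7.2]{yang}, \cite{delara}. The pinball loss in one dimension \cite{koenker} and the dual problem of optimal transport \cite{carlier} are convex but not quadratic. Consistency models and mean flows \cite{consistency,meanflow} regress on targets computed from the model itself. Obstructions for multimodal targets are known for Lipschitz generators \cite{salmona} and for straight flows with independent endpoints \cite{tsimpos}. Our lower bound assumes neither structure. We know of no earlier loss of the form (\ref{eq.main}) that learns every target.

\textbf{Techniques}: Weighted squared losses elicit ratios of expectations \cite{gneiting}. Our motivating example uses the Gumbel-max sampler \cite{yellott}. The generator in our general construction is a sampler of the stochastic localization type \cite{montanari}; the new part is the quadratic loss that it minimizes.

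\section{Framework}\label{sec.framework}

We follow the notation of \cite{yang}. A potential $V$ represents the distribution $P_V\propto e^{-V}\prob$, and a generator $G\in L^2(\prob,\R^d)$ represents the pushforward $G\#\prob$. The space $\PS_2(\R^d)$ consists of the distributions with finite second moment, $W_2$ is the Wasserstein metric, and $P^m$ is the $m$-fold product of $P$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Regression loss]
A regression loss with batch size $m$ on a vector space of functions $f$ is
\[
L(f)=\int F(f,\X)\,dP_*^m(\X),\qquad F(f,\X)=\frac12B(f,f)(\X)-b(f)(\X)+F(0,\X),
\]
where $\X=(\x_1,\dots,\x_m)$, the map $B$ is symmetric bilinear, $b$ is linear, and $F$ does not depend on $P_*$. It is a \emph{least-squares loss} if $B(f,f)(\X)\ge0$ for all $f$ and $\X$.
\end{definition}

Averaging over permutations does not change $L$, so we always take $F$ symmetric in $\x_1,\dots,\x_m$. The losses of diffusion models and stochastic interpolants are least-squares losses with $m=1$. Training means continuous time gradient descent on the population loss $L$, and $t$ denotes the training time.

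\section{Potential Representation}\label{sec.potential}

Let $\prob$ be absolutely continuous with full support in $\R^d$. Let $\V$ be the algebra of smooth functions that are constant outside a compact set. A loss on $\V$ is \emph{proper} if, for every $U\in\V$, it is minimized by $U$ when the target is $P_U$.

\begin{theorem}[Uniqueness of score matching]\label{thm.potential}
Let $L$ be a proper regression loss on $\V$ with batch size $m$. Assume that $F(V,\cdot)$ is continuous and $\prob^m$-integrable for every $V$. Then there is a field $M(\X)$ of symmetric $md\times md$ matrices, defined and continuous on batches of distinct points, such that for every target $P_U$ and every $V\in\V$,
\begin{equation}\label{eq.fisher}
L(V)-L(U)=\frac12\int \nabla\log\frac{P_U^m}{P_V^m}\cdot M\,\nabla\log\frac{P_U^m}{P_V^m}\;dP_U^m .
\end{equation}
The field $M$ determines $B$ and $b$. If $m=1$, then $M$ is positive semidefinite and, with the divergence taken weakly,
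\[
F(V,\x)=\frac12\nabla V\cdot M\nabla V-\frac{\nabla\cdot(\prob M\nabla V)}{\prob}+F(0,\x).
\]
\end{theorem}

We assume nothing about how $F(V,\X)$ depends on $V$ beyond its being quadratic, not even continuity. The choice $m=1$, $M=I$ gives score matching. The choice $m=2$ with zero diagonal blocks includes the squared kernel Stein discrepancies.

If $V-U$ is locally constant on the modes of the target, then batches drawn from those modes contribute nothing to (\ref{eq.fisher}). So every regression loss shares the insensitivity of score matching to mode weights. In the extreme case of a finite space, nothing can be learned.

\begin{corollary}\label{cor.finite}
Let $\prob$ have full support on a finite set, and let $\V$ consist of all functions on this set. Then every proper regression loss, with any batch size, is constant in $V$.
\end{corollary}

\section{Free Generator}\label{sec.generator}

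We first show that the familiar generators cannot come from regression. Call a choice of generators $P\mapsto G_P$ \emph{equivariant} if $G_{T\#P}=T\circ G_P$ for all maps $T(\x)=\lambda\x+\mathbf a$ with $\lambda>0$. The quantile function and the optimal transport map for the quadratic cost are equivariant.

\begin{proposition}\label{prop.equivariant}
Consider a regression loss on $L^2(\prob,\R^d)$ with $m=1$. Suppose that for every finitely supported target $P$ it has a unique minimizer $G_P$, and that $G_P\#\prob=P$. Then $P\mapsto G_P$ is not equivariant.
\end{proposition}

Without equivariance, there is a simple solution when the support is finite and known.

\begin{example}\label{ex.gumbel}
Let $P_*=\sum_{i=1}^N p_i\delta_{\x_i}$. Under $\prob$, let $\z=(z_1,\dots,z_N)$ have independent exponential coordinates of rate one. The Gumbel-max sampler $G_*$ outputs the point $\x_i$ with the smallest $z_i/p_i$. Let $\prob_w$ be the law of $\z$ when the rates are changed to $w\in[1,2]^N$. Then
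\[
\int G_*\,d\prob_w=\frac{\sum_i p_iw_i\x_i}{\sum_i p_iw_i},
\]
which is the solution of a weighted least-squares problem. Hence $G_*$ minimizes the loss with
\[
F(G,\x_i)=\int_{[1,2]^N} w_i\,\Big\|\int G\,d\prob_w-\x_i\Big\|^2dw .
\]
It is the only minimizer, because the Laplace transform is analytic and injective.
\end{example}

Thus linear functionals of a generator can be averages of the data, and can determine the generator, although its values are exact samples. The example needs one latent coordinate for each possible data point. Our main result removes all knowledge of the support.

\begin{theorem}[Exact generation by least squares]\label{thm.generator}
Let $\prob$ be any atomless distribution on a Euclidean space, and let $d\ge1$. There is a measurable family $\{A_{\x}\}_{\x\in\R^d}$ of positive semidefinite integral operators on $L^2(\prob)$, with kernels $k_{\x}$ and traces at most one, that has the following property. For every $P_*\in\PS_2(\R^d)$, the loss (\ref{eq.main}) has a unique minimizer $G_*\in L^2(\prob,\R^d)$, and
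\[
G_*\#\prob=P_* .
\]
\end{theorem}

Equivalently, $G_*$ is the unique solution of the linear equation
\[
\Big(\int A_{\x}\,dP_*(\x)\Big)G=\int A_{\x}\x\,dP_*(\x),
\]
where $\x$ is regarded as a constant function and the operators act coordinatewise. The generator is therefore an operator-weighted mean of the data. It is free in the sense that the minimization is unconstrained and no coupling or target map is supplied. The loss itself selects one of the generators of $P_*$.

The selected generator samples a noisy binary code of the data, one bit at a time, and returns the limit of the posterior means. Because of the noise, each prefix of the code is forced on a set of latent points that has positive probability and does not depend on $P_*$. This makes the solutions of many small ridge regressions into bounded linear functionals of $G_*$. The loss is the sum of these regressions, and a Mellin transform in the ridge weights shows that they determine $G_*$.

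\section{Training}\label{sec.training}

\subsection{Convergence rate}

\begin{theorem}[Universal convergence]\label{thm.upper}
Let $G_t$ be the gradient flow in $L^2(\prob,\R^d)$ of the loss constructed for Theorem \ref{thm.generator}. For every $P_*\in\PS_2(\R^d)$ and every initialization, $G_t\to G_*$ in $L^2(\prob)$. If $P_*$ is supported in $[0,1]^d$ and $G_0=0$, then for all $t\ge2$,
\[
W_2^2(P_*,G_t\#\prob)\le\|G_t-G_*\|_{L^2(\prob)}^2\le\frac{Cd^3}{\log t}.
\]
The same bound holds for every $G$ that minimizes $L(G)+\frac1{2t}\|G\|_{L^2(\prob)}^2$ up to an error $t^{-2}$.
\end{theorem}

No regularity of the target is required. The last statement applies to any function class that is dense in $L^2(\prob,\R^d)$, such as the random feature functions of \cite[Lemma 9.1]{yang}.

\subsection{Lower bound}

The logarithm is unavoidable. Let $\Theta$ be a real Hilbert space and let $\theta\mapsto G_\theta\in L^2(\prob,\R^d)$ be a bounded linear map. This covers random feature generators, as well as models with auxiliary outputs that are discarded when sampling. Consider any least-squares loss on $\Theta$ with batch size $m$,
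\begin{equation}\label{eq.general}
F(\theta,\X)=\frac12\lb\theta,A_{\X}\theta\rb-\lb b_{\X},\theta\rb+F(0,\X),\qquad A_{\X}\succeq0,
\end{equation}
whose coefficients are weakly measurable in $\X$ and bounded in norm on bounded sets.

\begin{theorem}[Logarithmic barrier]\label{thm.lower}
Let $Q_0,Q_1$ be distributions whose supports lie in a common ball of radius $r$ and are at distance $\Delta>0$ from each other. Let $G_{t,p}$ be the generator obtained by gradient flow on (\ref{eq.general}) with target $Q_p=(1-p)Q_0+pQ_1$, from an initialization that does not depend on $p$. Then
\[
\liminf_{t\to\infty}\ \log t\sup_{p\in[1/4,3/4]}W_2^2\big(Q_p,G_{t,p}\#\prob\big)\ \ge\ \frac{c\,\Delta^3}{m\,r}.
\]
\end{theorem}

The components $Q_0,Q_1$ may be smooth and may be known to the designer of the loss. Only the weight $p$ has to be learned. Taking point masses at opposite corners of the cube, we conclude that for $m=1$ the best worst-case squared error over $\PS([0,1]^d)$ lies asymptotically between $cd/\log t$ and $Cd^3/\log t$.

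\begin{corollary}\label{cor.calibration}
In the setting of Theorem \ref{thm.lower}, let $\Theta=L^2(\prob,\R^d)$ and $G_\theta=\theta$. Suppose that for each target $Q_p$ the loss is minimized by a generator of $Q_p$. Then there are no $K,\alpha>0$ such that
\[
W_2(Q_p,G\#\prob)\le K\big(L(G)-\min L\big)^{\alpha}\qquad\text{for all $G$ and all }p\in[1/4,3/4].
\]
\end{corollary}

For diffusion models, in contrast, the excess regression loss bounds the KL divergence up to a terminal error \cite{song2021}. There the sample is obtained by solving a differential equation, and so it depends nonlinearly on the trained function.

\section{Discussion}\label{sec.discussion}

Both unknown entries of the regression column can be filled, but in different ways. The potential admits only score matching. The generator admits an exact least-squares loss, at the price of logarithmic convergence. We therefore do not propose (\ref{eq.main}) as a practical method. Theorem \ref{thm.lower} shows that a model trained by gradient flow on a fixed least-squares loss needs a nonlinear step between its parameters and its samples if it is to converge at a polynomial rate uniformly over multimodal targets.

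Several questions are left open.
\begin{itemize}
\item Dimension: Our upper and lower bounds differ by a factor of order $d^2$.
\item Parametrized flow: Theorem \ref{thm.upper} covers the $L^2$ gradient flow and explicit regularization. We have not shown that the unregularized flow of a random feature generator converges in $W_2$.
\item Indefinite losses: For $m\ge2$, the population loss can be convex although the loss on a single batch is not. Theorem \ref{thm.lower} does not cover this case.
\end{itemize}

\section{Proofs}\label{sec.proofs}

\subsection{Potential representation}

\begin{proof}[Proof of Theorem \ref{thm.potential}]
The functions $B(U,h)$ and $b(h)$ are finite linear combinations of functions $F(V,\cdot)$, so they are symmetric, continuous and integrable. For any function $H$ with these three properties,
\begin{equation}\label{eq.total}
\int H(\X)\prod_{i}e^{-U(\x_i)}\,d\prob^m=0\ \text{ for all }U\in\V\quad\Longrightarrow\quad H\equiv0.
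\end{equation}
Indeed, take $e^{-U}=1+\sum_{i=1}^m s_ig_i$ with $g_i\in C_c^\infty$ and $s_i$ small. The coefficient of $s_1\cdots s_m$ gives $\int H\prod_ig_i(\x_i)\,d\prob^m=0$, and $\prob$ has full support.

\textbf{Step 1: A pointwise identity.} Fix $h\in\V$ and write $TU=B(U,h)$. Since the loss is proper, its derivative at $U$ in the direction $h$ vanishes:
\begin{equation}\label{eq.stationary}
\int\big(TU-b(h)\big)\prod_ie^{-U(\x_i)}\,d\prob^m=0\qquad\text{for all }U\in\V .
\end{equation}
Comparing $U$ with $U+1$ and using (\ref{eq.total}) gives $T1=0$.

Let $f\in\V$, let $K>m$ be an integer, and put $U_s=U+\sum_{k=1}^Ks^kf^k/k$. Then $e^{-U_s}=e^{-U}(1-sf+O(s^{K+1}))$ uniformly on $\R^d$. Apply (\ref{eq.stationary}) to $U_s$ and take the coefficient of $s^K$. The term $TU-b(h)$ does not contribute, because $K>m$. We obtain the hypothesis of (\ref{eq.total}) for
\[
H(\X)=\sum_{j=0}^m(-1)^je_j\big(f(\x_1),\dots,f(\x_m)\big)\,\frac{T(f^{K-j})(\X)}{K-j},
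\]
where $e_j$ are the elementary symmetric polynomials. Hence $H\equiv0$.

Now fix $\X$, and set $T_{\X}U=(TU)(\X)$ and $\Pi_f(u)=\prod_i(u-f(\x_i))$. The identity $H(\X)=0$ says that $T_{\X}(\Phi(f))=0$ for a polynomial $\Phi$ with $\Phi'(u)=u^{K-m-1}\Pi_f(u)$. Taking linear combinations over $K$ and using $T1=0$, we get
\begin{equation}\label{eq.chain}
T_{\X}\big(\Phi(f)\big)=0\quad\text{for every polynomial $\Phi$ such that $\Pi_f$ divides $\Phi'$.}
\end{equation}

\textbf{Step 2: Locality.} Assume that the $\x_i$ are distinct. Choose $f\in\V$ with distinct values at these points and write $\Pi=\Pi_f$. Let $I\subset\V$ be the ideal of functions that vanish at all $\x_i$. For $g\in I$ we have $\Pi_{f+sg}=\Pi$, so (\ref{eq.chain}) applies to $f+sg$ with the same $\Phi$. The coefficient of $s^2$ gives $T_{\X}(\Phi''(f)g^2)=0$. By polarization, $T_{\X}(\Phi''(f)g_1g_2)=0$ for all $g_1,g_2\in I$.

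The choices $\Phi'=\Pi$ and $\Phi'=u\Pi$, together with $fg_1\in I$, give
\[
T_{\X}\big(\Pi'(f)g_1g_2\big)=T_{\X}\big(\Pi(f)g_1g_2\big)=0 .
\]
Since $\Pi$ has simple roots, $R=\Pi'(f)^2+\Pi(f)^2$ is invertible in $\V$. Replace $g_1$ by $\Pi'(f)g_1/R$ in the first identity and by $\Pi(f)g_1/R$ in the second, and add. This gives $T_{\X}(g_1g_2)=0$.

Suppose that $\nabla U(\x_i)=0$ for all $i$. By Hermite interpolation, there is a polynomial $\Phi$ with $\Phi(f(\x_i))=U(\x_i)$ and $\Phi'(f(\x_i))=0$. Then $U-\Phi(f)$ vanishes together with its gradient at every $\x_i$. By Taylor's formula and a partition of unity, it is a finite sum of products of two elements of $I$. With (\ref{eq.chain}), we conclude that $T_{\X}U=0$.

\textbf{Step 3: The form of the loss.} We have shown that $B(U,h)(\X)$ depends on $U$ only through $(\nabla U(\x_i))_i\in\R^{md}$. By symmetry the same holds for $h$, so $B$ is given by a symmetric matrix $M(\X)$. To see that $M$ is continuous, take for $U$ and $h$ functions that equal a coordinate near one $\x_i$ and vanish near the others. By (\ref{eq.stationary}),
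\[
L(V)-L(U)=\frac12\int B(V-U,V-U)\,dP_U^m .
\]
Batches with repeated points have probability zero, so this is (\ref{eq.fisher}). The field $M$ determines $B$ by continuity, and $B$ determines $b$ by (\ref{eq.stationary}) and (\ref{eq.total}).

For $m=1$, taking $e^{-U}=1+g$ in (\ref{eq.stationary}) gives $\int b(h)g\,d\prob=-\int\nabla g\cdot M\nabla h\,d\prob$ for $g\in C_c^\infty$, which is the stated formula. Finally, $\int\nabla h\cdot M\nabla h\,d\prob\ge0$ for all $h$. Add this inequality for $h=\lambda^{-1}g\cos(\lambda\mathbf u\cdot\x)$ and $h=\lambda^{-1}g\sin(\lambda\mathbf u\cdot\x)$, and let $\lambda\to\infty$. We get $\int g^2\,\mathbf u\cdot M\mathbf u\,d\prob\ge0$, so $M\succeq0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.finite}]
The implication (\ref{eq.total}) and Step 1 hold on a finite set as well. Let $f$ be injective. Every function $U$ equals $\Phi(f)$ for some polynomial $\Phi$ whose derivatives of orders $1,\dots,m$ vanish on the range of $f$. Then $\Pi_f$ divides $\Phi'$ for every batch. So $B=0$ by (\ref{eq.chain}), and $b=0$ by (\ref{eq.stationary}) and (\ref{eq.total}).
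\end{proof}

\subsection{Equivariant generators}

\begin{proof}[Proof of Proposition \ref{prop.equivariant}]
For the target $\delta_{\x}$ the minimizer is the constant $\x$, so $b(h)(\x)=B(\x,h)(\x)$. Fix a unit vector $\mathbf u$ and write $B_i=B(\cdot,\cdot)(i\mathbf u)$ for $i=0,1,2$. Equivariance would give a single set $S$ such that, for all $i<j$, the minimizer for $\frac12(\delta_{i\mathbf u}+\delta_{j\mathbf u})$ is $i\mathbf u+(j-i)\mathbf u\mathbf 1_S$. Stationarity then reads $B_i(\mathbf u\mathbf 1_S,\cdot)=B_j(\mathbf u\mathbf 1_{S^c},\cdot)$. Hence
\[
B_1(\mathbf u\mathbf 1_S,\cdot)=B_2(\mathbf u\mathbf 1_{S^c},\cdot)=B_0(\mathbf u\mathbf 1_S,\cdot)=B_1(\mathbf u\mathbf 1_{S^c},\cdot).
\]
Thus the nonzero function $\mathbf u(\mathbf 1_S-\mathbf 1_{S^c})$ lies in the kernel of $B_1$. This contradicts uniqueness for the target $\delta_{\mathbf u}$.
\end{proof}

\subsection{Construction of the generator}

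In the next three subsections, norms of functions are $L^2(\prob)$ norms unless marked otherwise. For a scalar function $\xi$ we write $\lb\xi,G\rb=\int\xi G\,d\prob$, where $G$ may be scalar or vector valued.

\textbf{The code.} Let $\mathrm{sig}(u)=1/(1+e^{-u})$. Given $\x\in\R^d$, list in round $r=1,2,\dots$ the first $r$ binary digits of each of $\mathrm{sig}(x_1),\dots,\mathrm{sig}(x_d)$. Concatenate the rounds and flip each entry independently with probability $1/3$. This gives a random sequence $Y_1,Y_2,\dots$. For a finite binary word $v$, let $w_v(\x)$ be the probability that the sequence starts with $v$. Then $w_{v0}+w_{v1}=w_v$ and $w_{v1}/w_v\in\{1/3,2/3\}$.

For $X\sim P_*\in\PS_2(\R^d)$, define
\[
p_v=\int w_v\,dP_*,\qquad \mu_v=\frac1{p_v}\int\x\,w_v\,dP_*,\qquad \delta_v=\mu_{v1}-\mu_{v0},
\]
and let $\epsilon_n=\E\|X-\E[X|Y_1,\dots,Y_n]\|^2$.

\begin{lemma}\label{lem.code}
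We have $\epsilon_n\to0$. If $P_*$ is supported in $[0,1]^d$, then $\sum_{n\ge1}n^2(\epsilon_{n-1}-\epsilon_n)\le Cd^3$.
\end{lemma}

\begin{proof}
Every digit is sent infinitely often, so $X$ is almost surely a function of the code. The first claim follows from martingale convergence.

The first $2r$ rounds contain $n_r=dr(2r+1)$ entries, and they send each of the first $r$ digits of each coordinate at least $r$ times. By Hoeffding's inequality, a majority vote misses a given one of these digits with probability at most $e^{-r/18}$. The inverse of $\mathrm{sig}$ is Lipschitz on $\mathrm{sig}([0,1])$, and the conditional mean is the best estimator. So $\epsilon_{n_r}\le Cd(4^{-r}+re^{-r/18})$ for $r\ge0$. Since $\epsilon_n$ is nonincreasing, the sum is at most
\[
\sum_{n\ge0}(2n+1)\epsilon_n\le\sum_{r\ge0}n_{r+1}^2\epsilon_{n_r}\le Cd^3.\qedhere
\]
\end{proof}

\textbf{The generator.} Since $\prob$ is atomless, it carries independent uniform variables $\omega_v\in[0,1]$ indexed by the words. Start at the empty word $\emptyset$. From $v$, move to $v1$ if $\omega_v<p_{v1}/p_v$, and to $v0$ otherwise. This walk has the law of the code of $X$. By Lemma \ref{lem.code}, the means $\mu_v$ along the walk converge in $L^2(\prob)$ to a function $G_*$ with $G_*\#\prob=P_*$.

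Throughout, $n=|v|+1$ is the \emph{level} of $v$, and $J=[1/3,2/3]$. Given $v$, let $u_0,\dots,u_n$ be the prefixes of $v1$ of lengths $0,\dots,n$. Set $\zeta_j=\omega_{u_{j-1}}$ if $u_j$ ends in $1$, and $\zeta_j=1-\omega_{u_{j-1}}$ otherwise. These variables are independent and uniform. For $q\in J^n$, define
\[
\phi_v(q)=\Big(\prod_{j<n}\mathbf 1_{\zeta_j<q_j}\Big)\big(\mathbf 1_{\zeta_n<q_n}-q_n\big).
\]
Let $q^v=(p_{u_j}/p_{u_{j-1}})_{j=1}^n\in J^n$. Up to a null set, the walk visits $v$ exactly when $\zeta_j<q^v_j$ for all $j<n$. Also $\mu_{vy}-\mu_v=(y-q_n^v)\delta_v$ for $y\in\{0,1\}$. Summing the martingale increments gives
\begin{equation}\label{eq.expansion}
G_*=\mu_\emptyset+\sum_v\delta_v\,\phi_v(q^v),\qquad\sum_{|v|=n-1}\|\delta_v\|^2\|\phi_v(q^v)\|^2=\epsilon_{n-1}-\epsilon_n .
\end{equation}

Let $E_v\subset L^2(\prob)$ be the closed span of $\{\phi_v(q):q\in J^n\}$. It does not depend on $P_*$. Its elements have mean zero in the variable $\omega_v$, while the elements of $E_{v'}$ do not depend on $\omega_v$ if $v'\ne v$ and $|v'|\le|v|$. So the spaces $E_v$ are orthogonal to each other and to the constants.

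\begin{lemma}\label{lem.readout}
For every smooth function $g$ on $J^n$, there is a unique $\xi_v[g]\in E_v$ such that $\lb\xi_v[g],\phi_v(q)\rb=g(q)$ for all $q\in J^n$. Moreover,
\[
\|\xi_v[g]\|\le3^n\max_{S\subseteq\{1,\dots,n\}}\Big\|\Big(\prod_{j\in S}\partial_j\Big)g\Big\|_\infty .
\]
\end{lemma}

\begin{proof}
In one variable, let $Dg$ equal $3g(1/3)$ on $[0,1/3)$, $g'$ on $J$, and $-3g(2/3)$ on $(2/3,1]$. Then $\int_0^qDg=g(q)$ for $q\in J$, and $\int_0^1Dg=0$. Apply $D$ in every variable, evaluate at $(\zeta_1,\dots,\zeta_n)$, and project onto $E_v$. Uniqueness holds because the $\phi_v(q)$ span a dense subspace of $E_v$.
\end{proof}

We extend $\xi_v$ to complex $g$ by linearity. Next, let $\eta_v=3^{n-1}\prod_{j<n}\mathbf 1_{\zeta_j<1/3}$. On the event $\eta_v\neq0$ the walk visits $v$ whatever the target is, and its continuation from $v$ uses variables independent of this event. Together with (\ref{eq.expansion}), this gives
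\begin{equation}\label{eq.readout}
\lb\eta_v,G_*\rb=\mu_v,\qquad\lb\xi_v[g],G_*\rb=g(q^v)\,\delta_v,\qquad\lb\eta_v,1\rb=1,\qquad\lb\xi_v[g],1\rb=0 .
\end{equation}
Neither $\eta_v$ nor $\xi_v[g]$ depends on $P_*$.

\subsection{Construction of the loss}

\textbf{One ridge regression.} Fix a word $v$ of level $n$. For $q\in J^n$ and $\rho=(\rho_0,\dots,\rho_n)\in(0,\infty)^{n+1}$, write $|\rho|=\sum_j\rho_j$ and
\[
\bar q_0=1,\qquad\bar q_j=q_1\cdots q_j,\qquad\gamma=\bar q_n(1-q_n),\qquad R=\sum_{j=0}^n\rho_j\bar q_j,\qquad g_\rho(q)=\frac{\gamma}{\gamma+R}.
\]
For $y\in\{0,1\}$, let $\alpha_y(G)=\lb\eta_v+\xi_v[(y-q_n)g_\rho],G\rb$. Define
\[
\ell_{v,\rho}(G,\x)=\sum_{y=0}^1w_{vy}(\x)\,\|\alpha_y(G)-\x\|^2+\Big(\sum_{j=0}^n\rho_jw_{u_j}(\x)\Big)\|\alpha_1(G)-\alpha_0(G)\|^2 .
\]
By (\ref{eq.readout}), $\alpha_y(G)-\x=\alpha_y(G-\x)$. So $\ell_{v,\rho}$ is a positive semidefinite quadratic form in $G-\x$, and it is the same form on each coordinate.

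At $q=q^v$ we have $\bar q_j=p_{u_j}$ and $\gamma=p_{v0}p_{v1}/p_v$. Hence, up to a term independent of $G$, the integral $\int\ell_{v,\rho}\,dP_*$ equals
\begin{equation}\label{eq.ridge}
p_v\big\|(1-q_n)\alpha_0+q_n\alpha_1-\mu_v\big\|^2+\gamma\,\|\alpha_1-\alpha_0-\delta_v\|^2+R\,\|\alpha_1-\alpha_0\|^2
\end{equation}
with $q=q^v$. Over all pairs $(\alpha_0,\alpha_1)$, this is minimized by $\alpha_y=\mu_v+(y-q_n^v)g_\rho(q^v)\delta_v$. By (\ref{eq.readout}), these are exactly the values $\alpha_y(G_*)$. Thus $G_*$ minimizes $\int\ell_{v,\rho}\,dP_*$ for every $v$ and $\rho$.

\textbf{Size of the forms.} Consider a complex polydisc of radius $c/n$ around a point of $J^n$. If $c$ is small, then $\gamma$ and all $\bar q_j$ have argument in $[-\pi/4,\pi/4]$ and modulus in $[4^{-n-1},1]$ there. So $|g_\rho|\le C^n/(1+|\rho|)$ on the polydisc. Cauchy's estimates and Lemma \ref{lem.readout} give
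\begin{equation}\label{eq.size}
\|\xi_v[g_\rho]\|+\|\xi_v[(y-q_n)g_\rho]\|\le\frac{(Cn)^n}{1+|\rho|}.
\end{equation}
Note that $\alpha_1(G)-\alpha_0(G)=\lb\xi_v[g_\rho],G\rb$ and $\|\eta_v\|^2=3^{n-1}$. Hence the form $\ell_{v,\rho}$ on scalar functions has trace at most $(C_0n)^{2n}$, for an absolute constant $C_0$ and all $\x,\rho$.

\textbf{Summation.} We use the Dirichlet integral
\begin{equation}\label{eq.dirichlet}
\int_{(0,\infty)^{n+1}}\Big(\gamma+\sum_j\rho_j\bar q_j\Big)^{-s}\prod_j\rho_j^{a_j-1}\,d\rho=\frac{\Gamma(s-a)}{\Gamma(s)}\,\gamma^{a-s}\prod_j\Gamma(a_j)\,\bar q_j^{-a_j}.
\end{equation}
Here $\gamma,\bar q_j$ may be any positive numbers, $\operatorname{Re}a_j>0$, and $a=\sum_ja_j$ has real part less than $s$. The formula follows from $u^{-s}=\Gamma(s)^{-1}\int_0^\infty\tau^{s-1}e^{-\tau u}d\tau$ and Fubini's theorem. Put $\sigma=\frac1{4(n+1)}$ and define the probability measure
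\[
d\nu_n(\rho)=\kappa_n^{-1}(1+|\rho|)^{-1/2}\prod_j\rho_j^{\sigma-1}\,d\rho,\qquad\kappa_n=\frac{\Gamma(1/4)}{\Gamma(1/2)}\Gamma(\sigma)^{n+1}\le(Cn)^n .
\]
Let $\lambda_n=4^{-n}(C_0n)^{-2n}$. Let $\chi_1=1,\chi_2,\dots$ be an orthonormal basis of the orthogonal complement of $\bigoplus_vE_v$. Our loss is defined by
\begin{equation}\label{eq.loss}
2F(G,\x)=\sum_{i\ge1}2^{-i-1}\|\lb\chi_i,G-\x\rb\|^2+\sum_{n\ge1}\lambda_n\sum_{|v|=n-1}\int\ell_{v,\rho}(G,\x)\,d\nu_n(\rho).
\end{equation}
It does not depend on $P_*$. The right side is the quadratic form of an operator $A_{\x}\succeq0$, applied to each coordinate of $G-\x$. The trace of $A_{\x}$ is at most $\frac12+\sum_n2^{n-1}4^{-n}=1$, so it has a kernel $k_{\x}\in L^2(\prob\times\prob)$. It depends on $\x$ only through the coefficients $w_u(\x)$, and is therefore measurable. Thus $L$ has the form (\ref{eq.main}).

By (\ref{eq.expansion}), $\lb\chi_1,G_*\rb=\mu_\emptyset$ and $\lb\chi_i,G_*\rb=0$ for $i\ge2$. So $G_*$ minimizes the expectation of every term in (\ref{eq.loss}). With $A=\int A_{\x}dP_*$ and $\|e\|_A=\|A^{1/2}e\|$, it follows that
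\begin{equation}\label{eq.excess}
L(G)-L(G_*)=\frac12\|G-G_*\|_A^2 .
\end{equation}

\subsection{Uniqueness and convergence rate}

For a scalar function $\xi$, define the dual norm
\[
\|\xi\|_*=\sup\big\{|\lb\xi,e\rb|:\ e\in L^2(\prob,\R),\ \|e\|_A\le1\big\}\in[0,\infty].
\]
The first term of (\ref{eq.loss}) gives $\|1\|_*\le2$. The quadratic part of (\ref{eq.ridge}), together with $\gamma+R\ge3^{-n-1}(1+|\rho|)$, gives for every $v$
\begin{equation}\label{eq.coercive}
\|e\|_A^2\ge\lambda_n3^{-n-1}\int(1+|\rho|)\,\lb\xi_v[g_\rho],e\rb^2\,d\nu_n(\rho).
\end{equation}
We first bound the dual norm of a family of Fourier modes.

\begin{lemma}\label{lem.modes}
Let $h_j(r)=r^{\sigma j}$ for $j<n$, and $h_n(r)=r^{\sigma n}(1-r)^{1/4}$. For $\kk\in\mathbb Z^n$, let $\psi_{\kk}(q)=\prod_{j=1}^nh_j(q_j)\,q_j^{\mathrm ik_j}$. Then
\[
\|\xi_v[\psi_{\kk}]\|_*\le(Cn)^{2n}e^{4\|\kk\|_1}.
\]
\end{lemma}

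\begin{proof}
Set $k_0=k_{n+1}=0$ and $a_j=\sigma-\mathrm i(k_j-k_{j+1})$ for $0\le j\le n$. Then $\sum_ja_j=1/4$, and $1/4-\sum_{j\ge l}a_j=\sigma l+\mathrm ik_l$. So (\ref{eq.dirichlet}) with $s=1$ gives
\[
\int g_\rho(q)\prod_j\rho_j^{a_j-1}\,d\rho=\Gamma(3/4)\prod_j\Gamma(a_j)\ \psi_{\kk}(q).
\]
By (\ref{eq.size}), the corresponding integral of $\xi_v[g_\rho]$ converges absolutely in $L^2(\prob)$. By the uniqueness in Lemma \ref{lem.readout}, it equals the same multiple of $\xi_v[\psi_{\kk}]$. The Cauchy--Schwarz inequality and (\ref{eq.coercive}) now give
\begin{align*}
\Gamma(3/4)\prod_j|\Gamma(a_j)|\ |\lb\xi_v[\psi_{\kk}],e\rb|&\le\kappa_n\int(1+|\rho|)^{1/2}|\lb\xi_v[g_\rho],e\rb|\,d\nu_n\\
&\le\kappa_n\big(3^{n+1}/\lambda_n\big)^{1/2}\|e\|_A .
\end{align*}
Since $1/\Gamma$ is entire, Stirling's formula gives $|\Gamma(\sigma+\mathrm iy)|^{-1}\le Ce^{2|y|}$ uniformly in $\sigma\in(0,1]$. Finally, $\sum_j|k_j-k_{j+1}|\le2\|\kk\|_1$.
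\end{proof}

\begin{lemma}\label{lem.approx}
There is an absolute integer $K_0$ with the following property. For every $v$, every $q\in J^n$ and every integer $K\ge K_0$, there is a real $\tilde\phi\in E_v$ such that
\[
\|\phi_v(q)-\tilde\phi\|^2\le\frac{Cn}K\|\phi_v(q)\|^2,\qquad\|\tilde\phi\|_*\le(Cn)^{2n}e^{4nK}.
\]
\end{lemma}

\begin{proof}
Write $\phi_v(q)=\prod_j\phi_j$, where $\phi_j$ is the factor that depends on $\zeta_j$. Then $\|\phi_j\|^2\ge2/9$. The space $E_v$ is a tensor product of $n$ spaces of functions of one variable. Accordingly, $\xi_v[\prod_jg_j(q_j)]=\prod_j\xi^{(j)}[g_j]$, where $\xi^{(j)}$ is the operator $D$ followed by an orthogonal projection.

The map $\xi^{(j)}$ extends to the Sobolev space $H^1(J)$ with norm at most $C$. By computing inner products, we have $\phi_j=\xi^{(j)}[f_j]$, where
\[
f_j(r)=\min(r,q_j)\quad(j<n),\qquad f_n(r)=\min(r,q_n)-rq_n .
\]
Regard $f_j/h_j$ as a function of $\log r$ on an interval of length $\log2$. Since $\sigma j\le1/4$, this function, its derivative and the total variation of its derivative are bounded by absolute constants. Extend it by linear interpolation to a continuous $2\pi$-periodic function. Its Fourier coefficients then satisfy $|c_{j,k}|\le C/(1+k^2)$. Hence the real function
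\[
\tilde f_j(r)=h_j(r)\sum_{|k|\le K}c_{j,k}\,r^{\mathrm ik}
\]
satisfies $\|f_j-\tilde f_j\|_{H^1(J)}^2\le C/K$, and so $\|\phi_j-\xi^{(j)}[\tilde f_j]\|^2\le C/K$.

Let $\tilde\phi_j=\beta_j\,\xi^{(j)}[\tilde f_j]$ be the orthogonal projection of $\phi_j$ onto the line through $\xi^{(j)}[\tilde f_j]$. If $K_0$ is large, then $|\beta_j|\le2$ and $\|\tilde\phi_j\|^2\ge(1-C/K)\|\phi_j\|^2>0$. Set $\tilde\phi=\prod_j\tilde\phi_j$. By independence, $\lb\phi_v(q),\tilde\phi\rb=\|\tilde\phi\|^2$, and therefore
\[
\|\phi_v(q)-\tilde\phi\|^2=\prod_j\|\phi_j\|^2-\prod_j\|\tilde\phi_j\|^2\le\frac{Cn}K\|\phi_v(q)\|^2 .
\]
Moreover, $\tilde\phi$ is a linear combination of the functions $\xi_v[\psi_{\kk}]$ with $\|\kk\|_1\le nK$, and the moduli of its coefficients sum to at most $C^n$. Lemma \ref{lem.modes} gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.generator}]
We have shown that $G_*\#\prob=P_*$. By (\ref{eq.excess}), it remains to prove that $A$ is injective. Suppose that $\|e\|_A=0$. Then $e$ is orthogonal to every $\chi_i$ and to every function with finite dual norm. Letting $K\to\infty$ in Lemma \ref{lem.approx} shows that $e$ is orthogonal to every $\phi_v(q)$, and hence to every $E_v$. So $e=0$.
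\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
By (\ref{eq.excess}), $G_t-G_*=e^{-tA}(G_0-G_*)$. Since $A$ is positive semidefinite and injective, this tends to zero by the spectral theorem.

Now let $P_*$ be supported in $[0,1]^d$, and let $N\ge K_0^2$. For each word $v$ of level $n\le\sqrt N$, apply Lemma \ref{lem.approx} at $q^v$ with $K=\lfloor N/n\rfloor$, and call the result $\tilde\phi_v$. Set $\tilde G=\mu_\emptyset+\sum_v\delta_v\tilde\phi_v$, where the sum is over these words. By orthogonality of the spaces $E_v$, (\ref{eq.expansion}) and Lemma \ref{lem.code},
\[
\|G_*-\tilde G\|^2\le\sum_{n\le\sqrt N}\frac{Cn^2}N(\epsilon_{n-1}-\epsilon_n)+\sum_{n>\sqrt N}(\epsilon_{n-1}-\epsilon_n)\le\frac{Cd^3}N .
\]
There are fewer than $2^{\sqrt N}$ such words, and all coordinates of $\mu_\emptyset$ and $\delta_v$ lie in $[-1,1]$. So each coordinate $f$ of $\tilde G$ satisfies, for an absolute constant $C_1$,
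\[
\|f\|_*\le2+2^{\sqrt N}(C\sqrt N)^{2\sqrt N}e^{4N}\le e^{C_1N}.
\]

Let $S_t$ be either $e^{-tA}$ or $(I+tA)^{-1}$. In both cases $\|S_t\|_{op}\le1$ and $\|A^{1/2}S_t\|_{op}\le t^{-1/2}$. Hence
\[
\|S_tf\|^2=\lb f,S_t^2f\rb\le\|f\|_*\|S_t^2f\|_A\le\|f\|_*\,t^{-1/2}\|S_tf\| ,
\]
and so
\[
\|S_tG_*\|\le\sqrt{Cd^3/N}+\sqrt{d/t}\;e^{C_1N}.
\]
Choosing $N=\log t/(4C_1)$ gives $\|S_tG_*\|^2\le Cd^3/\log t$. If this $N$ is less than $K_0^2$, the same bound follows from $\|S_tG_*\|^2\le d$.

With $S_t=e^{-tA}$, this is the claim for gradient flow. The penalized loss is minimized at $G_*-(I+tA)^{-1}G_*$ and is $t^{-1}$-strongly convex. So a minimizer up to error $t^{-2}$ lies within squared distance $2/t$ of that point, which gives the last claim.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
\textbf{Step 1: Approximation by a polynomial in $p$.} The gradient flow is $\dot\theta=b(p)-A(p)\theta$. Here $b(p)$ is a polynomial with coefficients in $\Theta$, and
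\[
A(p)=\sum_{j=0}^mp^j(1-p)^{m-j}A_j
\]
for some bounded operators $A_j\succeq0$. After complexification, the solution $\theta_t(p)$ is an entire function of $p$.

Put $p(s)=\frac12+\frac14\cos s$ and consider the strip $|\operatorname{Im}s|\le\frac1{2m}$. On it, $p(s)$ and $1-p(s)$ have real part at least $0.2$ and imaginary part at most $0.14/m$ in modulus. So their arguments are at most $1/m$ in modulus, and every $p^j(1-p)^{m-j}$ has positive real part. Thus $\operatorname{Re}\lb\theta,A(p)\theta\rb\ge0$ for the Hermitian inner product, and $e^{-tA(p)}$ is a contraction. By Duhamel's formula, $\|\theta_t(p)\|\le\|\theta_0\|+t\|b(p)\|$.

Hence $s\mapsto G_{t,p(s)}$ is periodic and holomorphic, with $L^2(\prob)$ norm $O(t)$ on the strip. Its $k$-th Fourier coefficient has norm $O(te^{-|k|/2m})$. Let $g(s,\z)$ be the partial Fourier sum of degree $N=\lceil4m\log t\rceil$. For almost every $\z$ it is an $\R^d$-valued trigonometric polynomial in $s\in\R$, and
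\[
\sup_{s\in\R}\|G_{t,p(s)}-g(s,\cdot)\|_{L^2(\prob)}=O(1/t).
\]
The implied constants depend on the model but not on $t$ or $k$. Let
\[
\epsilon=\sup_{s\in\R}W_2\big(Q_{p(s)},g(s,\cdot)\#\prob\big).
\]
It suffices to prove that $\epsilon^2\ge c\Delta^3/(rN)$. Since $\Delta\le2r$, we may assume that $\epsilon\le\Delta/8$.

\textbf{Step 2: Many latent points cross the gap.} Let $S_0,S_1$ be the two supports and $S=S_0\cup S_1$. We have $p(0)=3/4$. By Markov's inequality under an optimal coupling, $\operatorname{dist}(g(0,\z),S_1)<\Delta/2$ with probability at least $\frac34-\frac1{16}$. The same holds for $g(\pi,\z)$ and $S_0$. So both events occur on a set of $\z$ of probability at least $3/8$. The open $\Delta/2$-neighborhoods of $S_0$ and $S_1$ are disjoint. For each such $\z$ there is therefore an $s_0$ with $\operatorname{dist}(g(s_0,\z),S)\ge\Delta/2$.

\textbf{Step 3: Each crossing is slow.} Fix such a $\z$, place the origin at the center of the ball, and let $H=\max_s\|g(s,\z)\|$. Bernstein's inequality states that a real trigonometric polynomial $f$ of degree $N$ satisfies $\|f'\|_\infty\le N\|f\|_\infty$. Applied in each direction, it gives $\|\partial_sg\|\le NH$.

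If $H\le4r$, then $\operatorname{dist}(g,S)\ge\Delta/4$ whenever $|s-s_0|\le\Delta/(16rN)$. If $H>4r$, then $\|g\|\ge2r$ for all $s$ within $1/(2N)$ of a maximum point, and there $\operatorname{dist}(g,S)\ge r$. In both cases,
\[
\int_0^{2\pi}\operatorname{dist}\big(g(s,\z),S\big)^2\,ds\ge\frac{\Delta^3}{128\,rN}.
\]
On the other hand, $Q_{p(s)}$ is supported in $S$, so $\int\operatorname{dist}(g(s,\z),S)^2\,d\prob(\z)\le\epsilon^2$ for every $s$. Integrating in both variables gives $2\pi\epsilon^2\ge\frac38\cdot\frac{\Delta^3}{128\,rN}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.calibration}]
A minimizer $G_*$ that generates $Q_p$ has $\|G_*\|^2=\int\|\x\|^2dQ_p$, which is bounded in $p$. By the spectral theorem,
\[
L(G_{t,p})-\min L=\frac12\big\|A(p)^{1/2}e^{-tA(p)}(G_0-G_*)\big\|^2\le\frac{\|G_0-G_*\|^2}{2t}.
\]
The proposed inequality would thus give $\sup_pW_2(Q_p,G_{t,p}\#\prob)=O(t^{-\alpha})$, which contradicts Theorem \ref{thm.lower}.
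\end{proof}

\end{document}
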